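# How Many Summaries of Reconstruction Errors Are Enough? Limits and Guarantees for Graph Autoencoders with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based methods for graph-level anomaly detection (GLAD) compress the errors of a graph autoencoder into a few numbers. Kim et al. (2024) found that detection improves when the standard deviation of the errors is added to their mean. We ask which anomalies remain visible after this compression, for linear graph autoencoders whose input includes Gaussian random node features. Under squared error, the distribution of the mean error of an unattributed graph encodes its spectrum and nothing else. In contrast, we prove that mean and standard deviation together miss nothing. For a single layer with a self-weight, of width linear in the numbers of nodes and attributes, any two distinct populations of $n$-node graphs with binary attributes give different distributions of this pair, for almost every choice of weights. The same holds under cross-entropy. For large dense graphs under squared error, the same two summaries separate a nonsingular block model from any other graphon, for almost every weight of a multi-hop encoder whose size is independent of $n$. Arbitrary $k$-block models need between $k$ and $2k$ moments of the errors in the worst case. These large-graph separations give a detector whose AUROC tends to one. We do not bound the size of the separations.

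## 1 Introduction

A graph autoencoder (Graph-AE) embeds the nodes of a graph and predicts the adjacency matrix from the embeddings [10]. It thereby assigns an error to every node pair. In graph-level anomaly detection (GLAD), the usual practice is to average these errors and to flag graphs with a large average.

Kim et al. [9] showed that this practice can fail, because anomalies may have a mean error equal to or below that of normal graphs. Their method, MuSE, represents a graph by several summaries of its errors, in practice the mean and the standard deviation. Its success raises a question that their analysis leaves open. Does a second summary merely move the blind spots elsewhere, or can it remove them? More generally, **how many summaries are enough?**

Some symmetry breaking is needed first. With constant node features, a message-passing encoder produces the same list of errors on a 10-cycle as on two 5-cycles. We use the standard remedy of Gaussian random node features [1, 19]. The summaries of a graph are then random, and we ask what their distribution reveals. As in the theoretical part of [9], we work mainly with linear encoders.

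First, we identify the blind spots of the mean squared error exactly. They are the anomalies that preserve the spectrum.

Second, we show that the standard deviation removes all of them. The distribution of two scalars, computed from one sufficiently wide linear layer, determines a graph up to isomorphism.

Third, we turn to large dense graphs and keep the network size fixed. Two summaries still suffice when the normal population is a nonsingular block model, whatever the anomaly. However, no fixed number of moments suffices for all normal populations.

The contributions are:

- **Analysis for a fixed graph size (Section 3.2).** The mean squared error is a spectral invariant (Theorem 1). Mean and standard deviation form a complete invariant, for generic weights and linear width (Theorem 2).
- **Analysis for large graphs (Section 3.3).** Under squared error and generic weights, two summaries suffice for nonsingular block models and for a class of infinite-rank graphons. For general $k$-block models, the worst-case number of moments is $\Theta(k)$ (Theorems 3–5).
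- **Implications and a method (Sections 4 and 5).** The guarantees survive finitely many gradient steps, and the large-graph separations yield a consistent detector.

## 2 Related Work and Preliminaries

### 2.1 Related work

**Failures of reconstruction-based detection.** The closest work is [9], which introduced error summaries as a graph representation. Its theorems concern one gradient step on two-community graphs and do not address what the summaries can distinguish. Bouman and Heskes [3] show that autoencoders can perfectly reconstruct points far from the training data. Lu and Yan [15] find empirically that many GLAD methods miss size-preserving structural changes.

**Expressivity with random features.** Deterministic message passing is bounded by the Weisfeiler–Leman test [17, 22]. Random features overcome this bound, and they make suitable nonlinear networks universal at a fixed graph size [1, 19]. See [18] for their behavior across sizes. For linear filters, Kanatsoulis and Ribeiro [7] show that output variances under white-noise input distinguish graphs with different spectra. Complete invariants have been obtained from randomly sampled homomorphism counts [21] and from symmetrized moments of an $n$-dimensional Gaussian [4]. Our setting allows only one linear layer and a prescribed readout of two scalars. To our knowledge, completeness was not known in this setting.

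**Large graphs.** Message passing cannot detect degree-preserving changes to a regular graphon (see, e.g., [6]). Keriven et al. [8] prove universality of networks with node identifiers on classes of block models with suitably generic block sizes. Lovász and Sós [14] show that finitely many subgraph densities determine a block model among all graphons. Our Theorem 4 is an analogue of their result for error summaries.

**Tools that we borrow.** Lemma 1 is the classical completeness of exponential families [12]. Passing from one good weight to almost all weights by analyticity is standard (e.g., [2]). Resolving a rotational ambiguity with fourth moments is the idea behind independent component analysis [5], and moment tensors of eigenvectors are used for graph isomorphism in [16]. The last step of Theorem 5 is Lamperti's argument on isometries of $L^p$ [11].

### 2.2 Preliminary

**Graphs and populations.** A graph $G=(A,F)$ is a simple graph on $n$ nodes, with adjacency matrix $A$ and attributes $F\in\{0,1\}^{n\times f}$. We allow $f=0$. A *population* is a probability distribution on the isomorphism classes of such graphs, with $n$ and $f$ fixed.

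We call $G$ and $H$ *cospectral* if $O^TA_HO=A_G$ and $O^TF_H=F_G$ for some orthogonal matrix $O$. For $f=0$, this means that they have the same eigenvalues.

**Errors and summaries.** Given embeddings $Z\in\mathbb R^{n\times d}$, let $S=ZZ^T$. We consider both errors used in [9]:

$$e_{uv}=(A_{uv}-S_{uv})^2\quad\text{(squared)},\qquad e_{uv}=\log\big(1+e^{(1-2A_{uv})S_{uv}}\big)\quad\text{(cross-entropy)}.$$

As in [9], all $n^2$ ordered pairs are included. The $j$-th *summary* is

$$m_j=\frac1{n^2}\sum_{u,v}e_{uv}^{\,j}.$$

The pair $(m_1,m_2)$ is equivalent to the mean and the standard deviation.

**Separation.** A list of summaries *separates* two populations if, for Lebesgue-almost every choice of weights, it has different distributions under the two. The distribution is over the graph and the random features, and the exceptional null set may depend on the populations. The list is *blind* to them if the two distributions agree for every choice of weights.

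**Graphons.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The random graph $\mathbb G(n,W)$ draws independent uniform $x_1,\dots,x_n$ and joins $u\ne v$ with probability $W(x_u,x_v)$. Two graphons are *equivalent* if they generate the same random graphs for all $n$.

As an operator, $W$ has nonzero eigenvalues $\lambda_a$ with bounded orthonormal eigenfunctions $\phi_a$. Its *spectrum* is the multiset $\{\lambda_a\}$, and its *density* is $\iint W$. A *$k$-block model* is a graphon that is constant on each $V_c\times V_e$, for a partition $V_1,\dots,V_k$ into sets of positive measure. It is *nonsingular* if its $k\times k$ matrix of values is invertible.

## 3 Analysis of Error Summaries

This section makes the following claims precise. All proofs are in Appendix A.

> **Claims** (linear encoders, Gaussian features, squared error).
> - The mean sees only spectral information and edge density.
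> - With enough width and generic weights, mean and standard deviation identify every graph of a given size and every nonsingular block model.
> - No fixed number of moments identifies every graphon.

### 3.1 Synthetic examples

**Star type.** The star with four leaves has the same eigenvalues as a 4-cycle with an isolated node. Such pairs are common among sparse graphs: almost every tree has a non-isomorphic cospectral mate [20].

**Community type.** Consider graphons of the form

$$W_g(x,y)=\tfrac12\big(1+g(x)g(y)\big),\qquad |g|\le1,\quad \textstyle\int g=0. \tag{1}$$

They have density $\frac12$ and spectrum $\{\frac12,\frac12\int g^2\}$. Fix $0<\tau<1$.

- If $g=\pm\sqrt\tau$ on two halves, we obtain the large-graph version of the Syn-Com graphs of [9]. This is a nonsingular 2-block model.
- If $g$ takes the values $1,-1,0$ on sets of measure $\frac\tau2,\frac\tau2,1-\tau$, we obtain two cliques with no edges between them, planted in an otherwise uniformly random graph.

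These two populations have the same density and spectrum. For both types, the results below show that the mean squared error is blind and that two summaries separate.

### 3.2 Graphs of a fixed size

**Setting.** Let $\Xi\in\mathbb R^{n\times p}$ have independent standard Gaussian entries, drawn afresh in each forward pass. Put $X=[F,\Xi]$. The encoder is the layer of [17] without its activation:

$$Z=X\Theta_0+AX\Theta_1,\qquad \Theta_0,\Theta_1\in\mathbb R^{(f+p)\times d}. \tag{2}$$

This is the linear encoder of [9] with an added self-weight $\Theta_0$.

**Theorem 1 (The mean squared error is spectral).** *Use encoder (2) and the squared error. If two populations give the same probability to every cospectrality class, then $m_1$ is blind to them, for all $d$ and $p$. Otherwise $m_1$ separates them, provided that $d\ge 2n+f$ and $p\ge2d$.*

The cause is symmetry. Both the Gaussian features and the Frobenius norm are invariant under rotations of $\mathbb R^n$, so the mean cannot tell a rotation from a relabeling. Our main result says that the standard deviation removes exactly this ambiguity.

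**Theorem 2 (Two summaries are complete).** *Use encoder (2) with $d\ge2n+f$ and $p\ge2d$, and consider any two distinct populations.*

*(a) Under either error, $(m_1,m_2)$ separates them.*

*(b) Under the cross-entropy error, if the attributes are one-hot node labels, then $m_1$ alone separates them.*

There are finitely many graphs for given $n$ and $f$. Hence, for almost every weight, one network distinguishes all non-isomorphic pairs at once. This includes strongly regular graphs and pairs that defeat high-dimensional Weisfeiler–Leman tests.

The proof has two steps. First, varying the weights lets us replace the Gaussian features by a uniformly random rotation of any matrix that we choose. Second, for each graph $G$ we design a matrix that tests for $G$. The mean error reaches a lower bound exactly when the rotation carries $G$ to the input graph. Among those rotations, the second summary reaches an upper bound exactly when the rotation is a signed permutation.

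Theorem 2 does not depend on the encoder being linear.

**Corollary 1 (Nonlinear encoders).** *Theorem 2 also holds for the encoder consisting of any positive number of width-$d$ layers of the form (2), each followed by $\tanh$, and a final $d\times d$ linear map.*

### 3.3 Large graphs

**Setting.** We now fix the network and let $n$ grow. Graphs are unattributed, the error is squared, and the encoder of depth $L\ge2$ and width $d$ is

$$Z=\sqrt n\sum_{l=2}^{L}(A/n)^l\,\Xi\,\Theta_l,\qquad \Theta_l\in\mathbb R^{p\times d},\quad p\ge d. \tag{3}$$

Write $h(\lambda)=\sum_l\lambda^l\Theta_l$, and let $\xi_a\sim N(0,I_p)$ be independent. For a graphon $W$, define

$$z(x)=\sum_a\phi_a(x)\,h(\lambda_a)^T\xi_a,\qquad S(x,y)=z(x)\cdot z(y),\qquad m_j=\iint W(1-S)^{2j}+(1-W)S^{2j}. \tag{4}$$

The summaries of $\mathbb G(n,W)$ converge in distribution to (4); see Appendix A.8. For graphons, "separates" and "blind" refer to (4).

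**Theorem 3 (The mean on graphons).** *In this setting, $m_1$ is blind to two graphons if they have the same density and spectrum. Otherwise it separates them.*

**Theorem 4 (Block models).** *In this setting, let $W$ be a $k$-block model, let $U$ be any graphon not equivalent to $W$, and let $L\ge k+1$.*

*(a) If $W$ is nonsingular and $d\ge k$, then $(m_1,m_2)$ separates $W$ and $U$.*

*(b) For every such $W$ and every $d\ge1$, $(m_1,\dots,m_{2k})$ separates $W$ and $U$.*

*(c) For every $k\ge2$, there is such a pair $W,U$ to which $(m_1,\dots,m_{k-1})$ is blind at every depth and width.*

The anomaly $U$ is unrestricted, and $W$ may have equal block sizes, equal degrees and repeated eigenvalues. Part (c) with $k=3$ shows that (a) needs nonsingularity. Two summaries also suffice for some populations with no block structure.

**Theorem 5 (Simple spectrum).** *In this setting, suppose that the nonzero eigenvalues of $W$ are simple, and let $U$ be any graphon not equivalent to $W$. Then there are $L$ and $T$, depending on $W$ and $U$, such that $(m_1,\dots,m_T)$ separates them at depth $L$ and width $1$. If the $\phi_a$ span a dense subspace of $L^4[0,1]$, one can take $T=2$.*

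For example, $W(x,y)=\min(x,y)$ has simple eigenvalues and eigenfunctions $\sqrt2\sin((a-\frac12)\pi x)$, so $T=2$ suffices.

## 4 Implications in Graph-Level Anomaly Detection

**Some failures of the mean cannot be repaired downstream.** When anomalies have a lower mean error than normal graphs, a two-sided threshold can still find them. The failures in Theorems 1 and 3 are of a different kind. The two distributions coincide, so every score computed from the mean squared error has AUROC exactly $1/2$, whatever the weights.

**The choice made by MuSE is minimal for squared error.** At a fixed graph size, one summary fails whenever non-isomorphic cospectral graphs exist, and two suffice. Further summaries may enlarge a separation, but they are not needed to create one. For large graphs, further moments can be necessary when the normal population has more node types than its rank.

**Finite training preserves the guarantees.** Let $\mathcal L$ be a twice continuously differentiable loss, such as the expected reconstruction loss. For each $\Theta$, the matrix $I-\gamma\nabla^2\mathcal L(\Theta)$ is singular for only finitely many $\gamma$. By Fubini's theorem, for almost every learning rate $\gamma$, the map $\Theta\mapsto\Theta-\gamma\nabla\mathcal L(\Theta)$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null. So if the initialization has a density, each separation above holds with probability one after any finite number of steps.

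## 5 Proposed Method: Resampled Error Summaries

The information in the summaries lies in their distribution over the random features. This suggests a small change to MuSE.

**Step 1: Resampling.** Fix the weights of encoder (3). Run $R$ forward passes on the input graph with independent features, and record the empirical distribution function of $(m_1,\dots,m_T)$.

**Step 2: Scoring.** Do the same for one normal reference graph. The anomaly score is the Lévy distance between the two distribution functions. For distribution functions $\Phi,\Phi'$ on $\mathbb R^T$, this is the infimum of the $\epsilon>0$ such that

$$\Phi(x-\epsilon\mathbf 1)-\epsilon\le\Phi'(x)\le\Phi(x+\epsilon\mathbf 1)+\epsilon\quad\text{for all }x.$$

**Corollary 2 (Consistent detection).** *Suppose that $(m_1,\dots,m_T)$ separates $W$ and $U$, as in Theorem 4(a), 4(b) or 5. Draw normal graphs from $\mathbb G(n,W)$ and anomalies from $\mathbb G(n,U)$. For almost every fixed weight and every $\delta>0$, there are $n_0$ and $R_0$ such that the AUROC is at least $1-\delta$ whenever $n\ge n_0$ and $R\ge R_0$.*

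The detector does not know $U$, and the number of passes does not grow with $n$. For the Syn-Com population with $\tau>0$, depth 3, width 2 and two summaries are enough against any given graphon anomaly.

## 6 Discussions

We determined what the mean and the standard deviation of reconstruction errors reveal at a fixed graph size, and bounded the number of summaries needed for block models. We close with three limitations.

**Information versus efficiency.** We give no bound on the distance between the separated distributions, or on $n_0$ and $R_0$. At a fixed graph size the distance may be extremely small, and Theorem 2 is not an efficient isomorphism test.

**Scope of the models.** The proof of Theorem 2 uses the self-weight and a width linear in $n$. We do not know whether either is necessary. In particular, the theorem does not cover the case $\Theta_0=0$ studied in [9]. The guarantees for generic weights also say nothing about the limit of training.

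**General graphons.** The worst-case number of moments for $k$-block models is known only to lie between $k$ and $2k$. It also remains open whether the whole error distribution identifies every graphon. The remaining case is that of graphons that have a repeated nonzero eigenvalue and are not block models.

## A Proof

Matrix norms are Frobenius norms unless stated otherwise. We use two standard facts. A nonzero real-analytic function on a connected open set has a null zero set. The Gaussian expectation of a bounded function is real-analytic in the mean and the positive definite covariance.

### A.1 From Gaussian features to rotations

**Lemma 1.** *Let $\Psi(Y_1,\dots,Y_s)$ be a continuous function of polynomial growth of matrices $Y_i\in\mathbb R^{r_i\times c}$. Suppose that $\mathbb E\Psi=0$ whenever all rows are independent and the rows of $Y_i$ are $N(0,\Sigma_i)$, for all positive definite $\Sigma_1,\dots,\Sigma_s$. Then, for all fixed $Y_1,\dots,Y_s$,*

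$$\mathbb E\,\Psi(O_1Y_1,\dots,O_sY_s)=0,$$

*where the $O_i$ are independent Haar-distributed orthogonal matrices.*

*Proof.* Call the last expectation $\bar\Psi(Y)$. It is continuous and depends only on the Gram matrices $Y_i^TY_i$. By rotation invariance, its Gaussian expectations also vanish.

Push the finite measure $\bar\Psi(Y)e^{-\|Y\|^2/2}dY$ forward under $Y\mapsto(Y_i^TY_i)_i$. By hypothesis, the Laplace transform of the image vanishes near the origin, so the image is zero. Since $\bar\Psi$ is a function of the Gram matrices, $\bar\Psi=0$ almost everywhere. By continuity it vanishes everywhere. ∎

### A.2 Proof of Theorems 1 and 2

Suppose first that $A_H=OA_GO^T$ and $F_H=OF_G$. The embedding of $H$ with features $O\Xi$ is $O$ times the embedding of $G$ with features $\Xi$, so $\|A-ZZ^T\|^2$ is the same for both. Since $O\Xi$ and $\Xi$ have the same distribution, the blindness claim of Theorem 1 follows.

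For the separation claims, let $m$ be the relevant list of summaries, and suppose that it does not separate the two populations. Let $H$ run over representatives of the isomorphism classes (those with one-hot labels, for Theorem 2(b)). Let $c_H$ be the difference between the probabilities that the two populations give to $H$.

**Step 1: Reduction to rotations.** Let $\Theta^F$ be the first $f$ rows of $[\Theta_0,\Theta_1]$, and let $\Theta^\Xi$ be the other $p$ rows. The matrix $Y=[Y_0,Y_1]=\Xi\Theta^\Xi$ has independent $N(0,\Sigma)$ rows, where $\Sigma=(\Theta^\Xi)^T\Theta^\Xi$. The embedding of $H$ is

$$Z=F_H\Theta_0^F+A_HF_H\Theta_1^F+Y_0+A_HY_1 .$$

Write $m(H,\Theta^F,Y)$ for the resulting summaries. For each real vector $\omega$, the function

$$\Delta_\omega(\Theta^F,\Sigma)=\sum_Hc_H\,\mathbb E\,e^{i\omega\cdot m(H,\Theta^F,Y)}$$

is analytic for positive definite $\Sigma$. It vanishes for a set of weights of positive measure. Since $p\ge2d$, the Wishart distribution has a density, so null sets of $(\Theta^F,\Sigma)$ pull back to null sets of weights. Hence $\Delta_\omega\equiv0$.

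Lemma 1 and the uniqueness of characteristic functions now give

$$\sum_Hc_H\,\mathrm{Law}\big(m(H,\Theta^F,OY)\big)=0\quad\text{for all fixed }\Theta^F\text{ and }Y, \tag{5}$$

where $O$ is Haar-distributed on the orthogonal group of $\mathbb R^n$.

The support of the law of a continuous function of $O$ is the compact range of that function. Thus, if some value is attained for $H=G$ and for no other $H$, evaluating (5) on a small neighborhood of that value gives $c_G=0$.

**Step 2: A matrix that tests for $G$.** Fix $G$ and let $D=\mathrm{diag}(n+1,\dots,2n)$. Put $\beta=1$ for the squared error and $\beta=0$ for cross-entropy. The matrix $D+\beta A_G-\frac\beta4I$ is positive definite. Let $C$ be its square root.

Split the columns into blocks of widths $n,n,f$, padding with zeros if $d$ is larger, and choose

$$Y_0=\big[\tfrac\beta2I-A_G,\ C,\ -F_G\big],\qquad Y_1=[I,\,0,\,0],\qquad \Theta_0^F=[0,\,0,\,I_f],\qquad\Theta_1^F=0 .$$

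Let $B=O^TA_HO$. At the point $OY$, the embedding of $H$ satisfies

$$O^TZ=\big[B-A_G+\tfrac\beta2I,\ \ C,\ \ O^TF_H-F_G\big].$$

Multiplying out gives

$$S=\beta A_H+O(D+\Gamma)O^T,\qquad \Gamma=(B-A_G)^2+(O^TF_H-F_G)(O^TF_H-F_G)^T . \tag{6}$$

The matrix $\Gamma$ is positive semidefinite. It vanishes exactly when $O^TA_HO=A_G$ and $O^TF_H=F_G$.

We will use the following observation.

$(\ast)$ *If $\Gamma=0$ and $OD^2O^T$ is diagonal, then $H$ is isomorphic to $G$.*

Indeed, $D^2$ has distinct diagonal entries, so $O$ is a signed permutation matrix. Taking entrywise absolute values in $O^TA_HO=A_G$ and $O^TF_H=F_G$ shows that the underlying permutation is an isomorphism.

**Step 3: Squared error.** By (6),

$$n^2m_1=\|D+\Gamma\|^2=\operatorname{tr}D^2+2\operatorname{tr}(D\Gamma)+\|\Gamma\|^2\ \ge\ \operatorname{tr}D^2,$$

with equality exactly when $\Gamma=0$. So the value $\operatorname{tr}D^2$ is attained exactly for the graphs $H$ cospectral with $G$. By Haar invariance, these graphs all have the same law of $m_1$ in (5). For $m=m_1$, it follows that the $c_H$ sum to zero over the cospectrality class of $G$. As $G$ was arbitrary, Theorem 1 is proved.

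Now let $m=(m_1,m_2)$. Suppose that $\Gamma=0$, and put $E=ODO^T=S-A_H$. Then

$$n^2m_2=\sum_{u,v}E_{uv}^4\le\sum_u\Big(\sum_vE_{uv}^2\Big)^2=\sum_u\big((E^2)_{uu}\big)^2\le\|E^2\|^2=\operatorname{tr}D^4 .$$

Equality forces $E^2=OD^2O^T$ to be diagonal. By $(\ast)$, the value $n^2m=(\operatorname{tr}D^2,\operatorname{tr}D^4)$ can therefore be attained only for $H=G$. For $H=G$ it is attained at $O=I$. Hence $c_G=0$ for every $G$, and the populations are equal.

**Step 4: Cross-entropy.** Multiply $\Theta^F$ and $Y$ by $\sqrt t$. As $t\to\infty$, uniformly in $O$,

$$e_{uv}/t\ \to\ \varepsilon_{uv}:=\max\{(1-2(A_H)_{uv})S_{uv},\,0\},\qquad\text{where } S=O(D+\Gamma)O^T .$$

So (5) holds with $m_j$ replaced by $\sum_{u,v}\varepsilon_{uv}^{\,j}$. For $H=G$ and $O=I$, these sums equal $\operatorname{tr}D^j$.

Since $\varepsilon_{uu}=S_{uu}$, we always have $\sum\varepsilon_{uv}\ge\operatorname{tr}D+\operatorname{tr}\Gamma$. Thus $\sum\varepsilon_{uv}=\operatorname{tr}D$ forces $\Gamma=0$ and $\varepsilon_{uv}=0$ for $u\ne v$. The latter says that $S_{uv}\ge0$ on edges and $S_{uv}\le0$ on non-edges. Assume that this holds. By $(\ast)$, it remains to show that $S=ODO^T$ is diagonal.

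For part (a), the second summary gives $\sum_uS_{uu}^2=\operatorname{tr}D^2=\|S\|^2$, so $S$ is diagonal.

For part (b), summing the columns of $O^TF_H=F_G$ gives $O^T\mathbf 1=\mathbf 1$. We have $\operatorname{tr}(A_HS)=\operatorname{tr}(A_GD)=0$, so $S$ vanishes on edges. We also have $\mathbf 1^TS\mathbf 1=\operatorname{tr}D=\operatorname{tr}S$, so the off-diagonal entries of $S$ sum to zero. Hence $S$ vanishes on non-edges too.

In both cases $c_G=0$ for every $G$. ∎

### A.3 Proof of Corollary 1

Define $\Delta_\omega$ as above for the deep encoder. The first-layer weights enter only through the mean and covariance of a Gaussian matrix. The first hidden layer lies in the compact cube $[-1,1]^{n\times d}$, and $e^{i\omega\cdot m}$ is real-analytic in that layer and the remaining weights. Near any value of those weights, it therefore has a bounded holomorphic extension, uniformly over the cube. Hence $\Delta_\omega$ is jointly analytic in $\Theta^F$, $\Sigma$ and the remaining weights.

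By Theorem 2, there are linear weights $\Theta$, with $\Sigma$ positive definite, and a vector $\omega$ for which the linear encoder has $\Delta_\omega\ne0$. Use $\epsilon\Theta$ in the first layer, $(\Theta_0,\Theta_1)=(I,0)$ in later layers, and $I/\epsilon$ as the final map. As $\epsilon\to0$, the embedding converges to the linear one. By dominated convergence, the deep $\Delta_\omega$ is not identically zero. It is therefore nonzero for almost every weight. ∎

### A.4 Proof of Theorem 3

Write $h(\lambda)=\lambda^2\tilde h(\lambda)$. For almost every $x$, we have $\sum_a\lambda_a^2\phi_a(x)^2=\int W(x,y)^2dy\le1$. By the Cauchy–Schwarz inequality,

$$|z(x)|\le\sup_{|\lambda|\le1}\|\tilde h(\lambda)\|\cdot\Big(\sum_a\lambda_a^2|\xi_a|^2\Big)^{1/2}. \tag{7}$$

Since $\sum_a\lambda_a^2\le1$, each moment of the right side is bounded uniformly in $W$. So all joint moments of the summaries are finite, and they are polynomials in the weights. Consequently:

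$(\ast\ast)$ *If $(m_1,\dots,m_T)$ does not separate $W$ and $U$, then its joint moments under $W$ and $U$ agree for all weights.*

Put $y_a=h(\lambda_a)^T\xi_a$. Orthonormality gives

$$m_1=\iint W-2\sum_a\lambda_a|y_a|^2+\Big\|\sum_ay_ay_a^T\Big\|^2 .$$

The law of this expression depends only on the density and the spectrum, which proves blindness.

Conversely, suppose that the moments of $m_1$ agree for all weights. Zero weights show that the densities agree. Next, let the only nonzero weight be one entry $t$ of $\Theta_2$. The coefficient of $t^{2j}$ in $\mathbb E(m_1-\iint W)^j$ is $(-2)^j\,\mathbb E(\sum_a\lambda_a^5\zeta_a^2)^j$, with independent standard Gaussians $\zeta_a$.

The $j$-th cumulant of this sum is $2^{j-1}(j-1)!\sum_a\lambda_a^{5j}$. These power sums determine the entire function $\prod_a(1-s\lambda_a^5)$, and hence the spectrum. ∎

### A.5 Two lemmas on eigenfunctions

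In Theorems 4(a), 4(b) and 5 we assume that separation fails and prove equivalence. By Theorem 3, $W$ and $U$ then have the same spectrum. If it is empty, both graphons are zero, so assume that it is not. Let $\psi_a$ be orthonormal eigenfunctions of $U$ for the eigenvalues $\lambda_a$.

**Lemma 2.** *Let $x$ be uniform and let $\eta$ be an independent fair sign. If, for some choice of the eigenfunctions, the sequences $(\eta\phi_a(x))_a$ and $(\eta\psi_a(x))_a$ have the same law, then $W$ and $U$ are equivalent.*

*Proof.* Since $W\ge0$, we have $W(x,y)=|\sum_a\lambda_a\phi_a(x)\phi_a(y)|$, with convergence in $L^2$. This is unaffected by a sign attached to $x$ or to $y$. The same holds for $U$. So the arrays $(W(x_u,x_v))_{u<v}$ and $(U(x_u,x_v))_{u<v}$ have the same law. ∎

Select distinct nonzero eigenvalues $\mu_1,\dots,\mu_s$, of total multiplicity $r$. Let $\phi,\psi:[0,1]\to\mathbb R^r$ list the corresponding eigenfunctions, and let $K$ be the group of orthogonal $r\times r$ matrices that preserve each eigenspace. For $O\in K$, the vector $O^T\psi$ is another valid list of eigenfunctions of $U$. For symmetric $N$, define

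$$q_j^\phi(N)=\iint\big(\phi(x)^TN\phi(y)\big)^{2j}dx\,dy .$$

**Lemma 3.** *Suppose that $(m_1,\dots,m_T)$ does not separate $W$ and $U$ at width $d$, either (i) at some depth $L\ge s+1$, where the $\mu_i$ exhaust the spectrum, or (ii) at any depth. Then, for every $N=YY^T$ with $Y\in\mathbb R^{r\times d}$,*

$$\big\{(q_j^\phi(ONO^T))_{j\le T}:O\in K\big\}=\big\{(q_j^\psi(ONO^T))_{j\le T}:O\in K\big\}.$$

*Proof.* We first show that the joint moments agree for filters that take arbitrary values at the $\mu_i$ and vanish at all other eigenvalues. In case (i), this follows from $(\ast\ast)$ and Lagrange interpolation. In case (ii), the moments agree for all polynomial $\tilde h$. By (7) and the Weierstrass theorem, they agree for all continuous $\tilde h$. This suffices because nonzero eigenvalues are isolated.

Given positive definite $\Sigma_i$, choose $h(\mu_i)=tH_i$ with $H_i^TH_i=\Sigma_i$, which is possible since $p\ge d$. Then $z(x)=tY^T\phi(x)$, where $Y$ has independent rows and the rows belonging to $\mu_i$ are $N(0,\Sigma_i)$. Moreover,

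$$m_j=t^{4j}q_j^\phi(YY^T)+\text{lower powers of }t .$$

Comparing leading coefficients, $(q_j^\phi(YY^T))_j$ and $(q_j^\psi(YY^T))_j$ have the same joint moments.

By Lemma 1, the same is true with $Y$ replaced by $OY$, for fixed $Y$ and Haar-distributed $O\in K$. These random vectors are bounded, so they have the same law. Their supports are the two sets in the statement. ∎

### A.6 Proof of Theorem 4

In (a) and (b), $W$ has rank $r\le k$. We apply Lemma 3(i) with all its nonzero eigenvalues.

**Part (a).** Let $\pi_1\le\dots\le\pi_k$ be the measures of the blocks, and put $\kappa_c=1/\pi_c$. By nonsingularity, $r=k$ and the $\phi_a$ span the indicators of the blocks. So there is an orthonormal basis $u_1,\dots,u_k$ of $\mathbb R^k$ with $\phi=\sqrt{\kappa_c}\,u_c$ on $V_c$.

*An extremal property of $W$.* Let $N$ be symmetric with eigenvalues $t_1\ge\dots\ge t_k\ge0$, and write its entries in the basis $(u_c)$. Then

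$$q_2^\phi(N)=\sum_{c,e}\kappa_c\kappa_eN_{ce}^4\le\sum_{c,e}\kappa_c^2N_{ce}^4\le\sum_c\kappa_c^2\big((N^2)_{cc}\big)^2\le\sum_c\kappa_c^2(N^4)_{cc}\le\sum_c\kappa_c^2t_c^4 .$$

The first inequality uses $2\kappa_c\kappa_e\le\kappa_c^2+\kappa_e^2$, and the last is von Neumann's trace inequality. Equality holds for $N(t)=\sum_ct_cu_cu_c^T$. Since $d\ge k$, Lemma 3 gives

$$\max_{O\in K}q_2^\psi(ON(t)O^T)=\sum_c\kappa_c^2t_c^4\qquad\text{for all }t_1\ge\dots\ge t_k\ge0 . \tag{8}$$

*Disjoint supports.* For $O\in K$, the functions $g_c=(Ou_c)\cdot\psi$ are orthonormal, and

$$q_2^\psi(ON(t)O^T)=\iint\Big(\sum_ct_cg_c(x)g_c(y)\Big)^4=\sum_{a,b,c,e}t_at_bt_ct_e\Big(\int g_ag_bg_cg_e\Big)^2 .$$

Take $t_c=\epsilon^c$ with $0<\epsilon<1$, and fix an $O$ attaining the maximum in (8). For this $O$, the polynomial above is at most $\sum_c\kappa_c^2t_c^4$ on the whole cone, with equality at an interior point. The two gradients agree at that point:

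$$\sum_{a,b,e}t_at_bt_e\Big(\int g_ag_bg_cg_e\Big)^2=\kappa_c^2t_c^3\qquad\text{for every }c .$$

All terms on the left are nonnegative. Keeping a single term at a time gives

$$\int g_c^4\le\kappa_c,\qquad \int g_a^2g_c^2\le\kappa_c\,t_c/t_a\le\kappa_c\,\epsilon\quad(a<c).$$

Let $\epsilon\to0$. By compactness of $K$, there is an $O$ for which $\int g_c^4\le\kappa_c$ and the sets $S_c=\{g_c\ne0\}$ are disjoint up to null sets.

*Recovering the blocks.* By the Cauchy–Schwarz inequality,

$$1=\Big(\int g_c^2\Big)^2\le|S_c|\int g_c^4\le|S_c|\,\kappa_c,$$

so $|S_c|\ge\pi_c$. The $S_c$ are disjoint and $\sum_c\pi_c=1$, so equality holds throughout. Thus $|S_c|=\pi_c$ and $g_c^2=\kappa_c$ on $S_c$. In other words, $O^T\psi=\pm\sqrt{\kappa_c}\,u_c$ on $S_c$. Lemma 2 shows that $U$ is equivalent to $W$.

**Part (b).** Up to sign, $\phi$ takes $\ell\le k$ distinct values $w_1,\dots,w_\ell$. For $u\in\mathbb R^r$, we have $q_j^\phi(uu^T)=(\int(u\cdot\phi)^{2j})^2$.

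A law on $\mathbb R$ with at most $k$ atoms is determined by its first $2k$ moments. Indeed, the square of the polynomial vanishing at the atoms determines the support, and interpolation determines the masses. Apply this to squares of linear forms in $\phi$. By Lemma 3, for every $u$ there are $O,O'\in K$ with

$$|u\cdot\phi|\overset d=|Ou\cdot\psi|,\qquad|u\cdot\psi|\overset d=|O'u\cdot\phi| . \tag{9}$$

By the second identity, $|u\cdot\psi|$ takes at most $\ell$ values for every $u$. Any $\ell+1$ vectors that are distinct up to sign have distinct absolute inner products with a generic $u$. So the support of the law of $\psi$ has at most $\ell$ points up to sign. The first identity, for generic $u$, shows that it has exactly $\ell$. Call them $v_1,\dots,v_\ell$.

For generic $u$, the first identity in (9) now gives a mass-preserving bijection $\sigma$ and signs $s_i$ such that

$$Ou\cdot v_{\sigma(i)}=s_i\,u\cdot w_i\qquad(1\le i\le\ell). \tag{10}$$

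Here $O$, $\sigma$ and $s$ depend on $u$. There are finitely many pairs $(\sigma,s)$, so one pair serves a set $\Omega$ of vectors $u$ of positive measure.

The $v_i$ span $\mathbb R^r$, because the coordinates of $\psi$ are orthonormal. So on $\Omega$, the equations (10) determine $Ou$ as a fixed linear function $Mu$ of $u$. Let $P_\mu$ be the projection of $\mathbb R^r$ onto the eigenspace of $\mu$. The polynomial identity $|P_\mu Mu|^2=|P_\mu u|^2$ holds on $\Omega$, and hence everywhere. Thus $M^TP_\mu M=P_\mu$ for all $\mu$, which means that $M\in K$.

Since $\Omega$ spans $\mathbb R^r$, (10) gives $M^Tv_{\sigma(i)}=s_iw_i$. Lemma 2, applied to $M^T\psi$, finishes the proof.

**Part (c).** In (1), let $g$ have the law of the $k$-point Gauss–Legendre rule on $[-1,1]$, and let $g'$ have the uniform law on $[-1,1]$. Their moments agree up to order $2k-1$. Put $W=W_g$ and $U=W_{g'}$.

Then $W$ is a $k$-block model, whereas the values of $U$ have an atomless distribution. Equivalent graphons have the same distribution of values [13, Ch. 13], so $W$ and $U$ are not equivalent.

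Both graphons have spectrum $\{\frac12,\frac16\}$, with eigenfunctions $(1,\sqrt3g)$ and $(1,\sqrt3g')$ respectively. Use the same $\xi_a$ for both. The integrand of $m_j$ is

$$S^{2j}+W\big[(1-S)^{2j}-S^{2j}\big].$$

It is a polynomial of degree at most $2j$ in each of $g(x)$ and $g(y)$, and the same polynomial in $g'$ gives the integrand for $U$. So $m_1,\dots,m_{k-1}$ coincide for every realization of the $\xi_a$. ∎

### A.7 Proof of Theorem 5

Fix $T$, and suppose that $(m_1,\dots,m_T)$ separates at no depth. Apply Lemma 3(ii) to the first $r$ eigenvalues. Here $K$ is the finite group of diagonal sign matrices. For each $u\in\mathbb R^r$, some $O\in K$ satisfies

$$\int(u\cdot\phi)^{2j}=\int(Ou\cdot\psi)^{2j}\qquad(j\le T). \tag{11}$$

One $O$ serves a set of $u$ of positive measure, and hence all $u$, since (11) is polynomial in $u$.

The sign sequences that satisfy (11) for given $(r,T)$ form nonempty compact sets, which decrease as $r$ and $T$ grow. After changing the signs of some $\psi_a$, we may therefore assume that (11) holds with $O=I$, for all $r$ and for all $T$ at which separation fails.

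Suppose that separation fails for every $T$. Then the bounded variables $\eta\,u\cdot\phi$ and $\eta\,u\cdot\psi$ have the same moments, and hence the same law. The Cramér–Wold theorem and Lemma 2 show that $U$ is equivalent to $W$.

Now suppose that separation fails for $T=2$ and that the $\phi_a$ span a dense subspace of $L^4$. By (11), the map $\phi_a\mapsto\psi_a$ extends to a linear map $J:L^4\to L^4$ that preserves both the $L^2$ and the $L^4$ norm. The identity

$$\|g+g'\|_4^4+\|g-g'\|_4^4-2\|g\|_4^4-2\|g'\|_4^4=12\int g^2g'^2$$

shows that $J$ preserves disjointness of supports. Also $\|J1\|_2=\|J1\|_4=1$, so $|J1|=1$ almost everywhere.

For a finite measurable partition $(S_i)$, the functions $J1_{S_i}$ have disjoint supports and sum to $J1$. So $|J1_{S_i}|$ is the indicator of a set, which has measure $|S_i|$ by the $L^2$ isometry. Hence $|Jg|$ and $|g|$ have the same law for simple $g$, and by density for all $g\in L^4$. Thus (11) holds for all $j$, and the previous paragraph applies. ∎

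### A.8 Proof of Corollary 2

Let $W_n$ be the step graphon of a sample from $\mathbb G(n,W)$. Its eigenfunctions are $\sqrt n$ times the unit eigenvectors of $A/n$. So (4) for $W_n$ has the same law as the summaries of encoder (3) on that sample.

We use two facts from [13, Chs. 8 and 10]. After measure-preserving relabelings, $W_n\to W$ in cut norm, in probability. For graphons, convergence in cut norm implies convergence in operator norm. Relabeling does not change the law of (4).

Consider a deterministic sequence with $\|W_n-W\|_{\mathrm{op}}\to0$. Graphons have Hilbert–Schmidt norm at most one. Telescoping therefore gives, for the operator powers,

$$\|W_n^l-W^l\|_{\mathrm{HS}}\le l\,\|W_n-W\|_{\mathrm{op}}\to0\qquad(l\ge2).$$

Let $\xi$ be a vector of $p$ independent white noises on $L^2[0,1]$. Realize $z(x)=\sum_l\Theta_l^T\xi(W^l(x,\cdot))$, and realize $z_n$ from $W_n$ with the same $\xi$. Then $\mathbb E\|z_n-z\|_{L^2}^2\to0$. By (7), $z_n\to z$ in probability in every $L^q$ with $q<\infty$.

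Each $m_j$ is a finite linear combination of terms $\langle g,Wg\rangle$ and $(\int g)^2$, where $g$ is a monomial in the coordinates of $z$. So the summaries converge in probability.

The Lévy distance metrizes weak convergence. Hence the law of the summaries given the sampled graph converges in this distance, in probability, to the law for $W$. The same holds for $U$. By the Glivenko–Cantelli theorem for orthants, which is uniform over distributions, the empirical distribution function of $R$ passes converges uniformly to the true one as $R\to\infty$, at a rate independent of the graph.

So, as $\min(n,R)\to\infty$, the score of a normal graph tends to zero in probability. The score of an anomaly tends to the Lévy distance between the laws for $W$ and $U$, which is positive for almost every weight. The AUROC therefore tends to one. ∎
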